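# Penalty and Price Thresholds for Disconnected Equilibria in Network Creation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the penalized network creation game (PCG) of Brandes, Hoefer and Nick, $n$ players buy edges at price $\alpha$ and pay their distances to all other players. An unreachable player costs a finite penalty $\beta>1$. These authors proved that a non-singleton component with $k$ vertices and diameter $D$ in a disconnected Nash equilibrium satisfies $\beta\le 2D+1$ and $\alpha<12k\log k$. We study how far these bounds can be improved.

We show that $\beta\le D+1$, and that this is best possible for every $D\ge7$. For each such $D$, each $\beta<D+1$ and each sufficiently large $\alpha$, we construct a disconnected equilibrium with a component of diameter exactly $D$. The component has fewer than $14\alpha$ vertices, and no player buys more than 11 edges. Together with known results on trees, this shows that for every fixed penalty the supremum of the prices admitting a non-empty disconnected equilibrium is $\Theta(n)$. The components are also equilibria of the game without penalties. Its price of anarchy is therefore unbounded at $\alpha=\gamma n$ for every fixed $\gamma\in[123/1600,\,1/13)$.

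## 1 Introduction

Many networks have no designer. Their links are created by participants who weigh the cost of a connection against its benefit, a point of view formalized by Jackson and Wolinsky [8]. In the network creation game (NCG) of Fabrikant et al. [7], each of $n$ players buys incident edges at price $\alpha$ and also pays the sum of her distances to the others. The price of anarchy of this game is $2^{O(\sqrt{\log n})}$ [5]. It is constant for $\alpha\le n^{1-\epsilon}$ [5] and for $\alpha>(1+\epsilon)n$ [3].

The NCG forces every equilibrium to be connected. Brandes, Hoefer and Nick [4] removed this requirement by charging a finite penalty $\beta$ for each unreachable player. They found that non-empty disconnected equilibria are hard to sustain. If $\alpha>1$ or $\beta>2$, no non-singleton component is a tree. A component with $k\ge2$ vertices and diameter $D$ must satisfy
$$\beta\le 2D+1\qquad\text{and}\qquad \alpha<12k\log k .$$
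Their examples all have $\beta\le3$. Their Constant Penalty Conjecture asserts that above some constant penalty the empty graph is the only disconnected equilibrium.

Later work on the NCG bears on both inequalities. The second rests on the tree theorem of Albers et al. [1], and the stronger theorem of Dippel and Vetta [6] improves it to $\alpha\le2k$. Letting an outside player buy one edge then gives $\beta\le D+3$. In the other direction, the NCG has non-tree equilibria at linear prices [10]. A component of a disconnected equilibrium must meet further conditions, however. No outside player may wish to join it, and for $\beta>2$ each member needs an incident edge paid for by someone else.

The closest earlier construction is due to Alimi, Bilò, Gawendowicz and Lenzner [2], who showed that the price of anarchy of the NCG is unbounded. They obtain equilibria of every even diameter at least four from graphs close to the Moore bound. These are already natural candidates for refuting the Constant Penalty Conjecture. Our results do refute it, but we do not regard this as the main contribution. The equilibria of [2] have $\alpha=o(n)$, and every player buys a growing number of edges. They leave open Schlegel's question [11] of whether the price of anarchy can be unbounded at $\alpha=\gamma n$ for a constant $\gamma>0$.

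In Section 2 we prove $\beta\le D+1$ by averaging over a directed cycle of purchases. Section 3 contains the main result, Theorem 3.1. For every $D\ge7$, a single family of components shows three things:

- The penalty bound $D+1$ cannot be lowered.
- The price bound $2k$ cannot be lowered to $k/14$.
- The exclusion of trees does not extend to sparse graphs, since $11k$ edges suffice.

In Section 4 the same networks answer Schlegel's question. Section 5 lists what remains open.

Several ingredients have precedents. As in [2], the edges of a player serve almost disjoint sets of destinations, and the edges she receives for free make alternatives less useful. Our hubs buy nothing and are joined through buying vertices, as in Schlegel's construction for the max-distance game [11]. Describing auxiliary points by their intended distances to fixed points is the idea behind Katětov's extensions of metric spaces [9]. The proofs do not rely on these three works.

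## 2 The Model and Initial Results

Each player $v$ chooses a set $s_v$ of other players and buys an undirected edge to each of them. Her cost is
$$\alpha|s_v|+\sum_{t\ne v}\operatorname{dist}(v,t).$$
For players in different components, $\operatorname{dist}(v,t)$ is $\beta>1$ in the PCG and $\infty$ in the NCG. A state is a *Nash equilibrium* (NE) if no player can lower her cost by choosing another set. In a NE no edge is bought twice, and each component is a NE of the NCG on its own vertices.

We use the following known results.

- **(K1)** If $\beta>2$, every non-singleton player in a disconnected NE has an incident edge bought by another player [4, Lemma 3.3].
- **(K2)** If $\alpha>1$, no non-singleton component of a disconnected NE is a tree [4, Theorem 3.2].
- **(K3)** Every NE of the NCG with $k$ players and $\alpha>2k$ is a tree [6].

In a connected graph of diameter $D$ we write
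$$F_w(t)=D-\operatorname{dist}(w,t)\ge0 .$$

**Theorem 2.1.** *If a disconnected NE has a non-singleton component of diameter $D$, then $\beta\le D+1$.*

**Proof.** We may assume $\beta>2$. Let the component have $k$ vertices. By (K1) it contains a cycle $v_1,\dots,v_r$ in which each $v_i$ buys the edge $e_i=v_iv_{i+1}$, with indices modulo $r$.

Fix a vertex $t$ of the component and put $f_i=F_{v_i}(t)$. Deleting $e_i$ can increase $\operatorname{dist}(v_i,t)$ only if $f_{i+1}=f_i+1$. In that case take a shortest-path tree rooted at $t$ in which $v_{i+1}$ is the parent of $v_i$. Since $e_i$ lies on a cycle, another edge leaves the subtree of $v_i$. Player $v_i$ reaches this edge in at most $f_i$ steps, crosses it, and reaches $t$ in at most $D$ further steps. Her distance to $t$ thus grows by at most $2f_i+1=f_i+f_{i+1}$.

Around the cycle, each rise of $f$ between two consecutive values is matched by a fall between the same values. Hence the increases for $t$, summed over the $r$ separate deletions, are at most
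$$\tfrac12\sum_i(f_i+f_{i+1})=\sum_i f_i .$$
No deletion is profitable, so $r\alpha\le\sum_i\sum_tF_{v_i}(t)$. Some $v_i$ therefore has $\sum_tF_{v_i}(t)\ge\alpha$. An outside player does not gain by buying an edge to this vertex, which gives
$$\beta k\le\alpha+(D+1)k-\sum_tF_{v_i}(t)\le(D+1)k .\qquad\square$$

Equality holds for $D=1$ and $D=2$ in examples from [4]: a clique with $(\alpha,\beta)=(1,2)$ and a five-cycle with $(\alpha,\beta)=(4,3)$.

## 3 Disconnected Equilibria

Fix $D\ge7$, put $\rho=D-1$, and let $m$ be an integer that is large in terms of $D$.

Our component consists of *hubs*, which buy nothing, and *gadget vertices*, which buy eleven edges and receive three. Almost all vertices lie in *terminal gadgets*. The remaining *link gadgets* set the distances between hubs. Every vertex $w$ will have nearly the same value of $\sum_tF_w(t)$, and $\alpha$ will be slightly smaller than this value. A buyer then wants as many neighbors as possible whose functions $F_w$ have essentially disjoint supports. We arrange that her present neighbors are, up to copies, the only largest such family.

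### 3.1 Hubs and Gadgets

Let $P$ be the Paley graph on $\mathbb Z_{13}$, in which two vertices are adjacent if they differ by $\pm1$, $\pm3$ or $\pm9$. It is 6-regular and has diameter two. Orient it so that the in-neighbors of $v$ are $v+1$, $v+3$ and $v+9$. The neighborhoods
$$\Gamma(1)=\{0,2,4,5,10,11\},\quad \Gamma(3)=\{0,2,4,6,7,12\},\quad \Gamma(9)=\{0,5,6,8,10,12\}$$
show that
$$v\text{ is the only vertex adjacent to all three in-neighbors of }v.\tag{1}$$
Let $\Theta$ be the set of maps $z\mapsto\nu z+b$ with $\nu$ a quadratic non-residue modulo 13. It is closed under inversion, and each of its maps exchanges adjacent and non-adjacent pairs of distinct vertices.

Take a set of 64 *cells*. A *block* is any set of eight cells. Fix one partition of the cells into eight *standard* blocks. Let $A$ be a set of $64m$ *indices*, and assign a cell $q(a)$ to each $a\in A$ so that every cell is used $m$ times. Put
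$$T=A\times\mathbb Z_{13}\times\{\text{standard blocks}\}.$$
A *profile* is a function $g:T\to\{0,\dots,\rho-2\}$ whose values sum to at most $2\rho$. There are three disjoint kinds of *tags*:

- the indices $a\in A$;
- the pairs $(g,J)$, where $g$ is a profile and $J$ is a block;
- the tuples $(g,j,J,J',\sigma)$, where $g$ is a profile, $j\in\{2,3\}$, $J$ and $J'$ are disjoint blocks, and $\sigma\in\mathbb Z_{13}^{64}$.

There are at most $(|T|+1)^{2\rho}$ profiles, so the number of tags is polynomial in $m$. For tags $\kappa\notin A$, let $q(\kappa)$ be an arbitrary fixed cell.

**Lemma 3.1.** *For all large $m$ there are maps $\theta_{a,\kappa}\in\Theta$, one for each index $a$ and tag $\kappa$, with the following properties.*

1. *For distinct indices $a,a'$ we have $\theta_{a',a}=\theta_{a,a'}^{-1}$.*
2. *For all distinct tags $\kappa,\kappa'$, all $v,v'\in\mathbb Z_{13}$ and every cell $q$, at least $m/14$ indices $a$ with $q(a)=q$ satisfy $\theta_{a,\kappa}(v)=\theta_{a,\kappa'}(v')$.*

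**Proof.** Choose the maps uniformly and independently, subject only to the first condition. Fix $\kappa,\kappa',v,v',q$. There are at least $m-2$ indices $a\notin\{\kappa,\kappa'\}$ with $q(a)=q$. For these indices the equalities are independent events of probability $1/13$. By Hoeffding's inequality, fewer than $m/14$ of them hold with probability $e^{-\Omega(m)}$. A union bound over polynomially many choices finishes the proof. $\square$

A *label* is a partial map from cells to pairs $(\kappa,v)$, where $\kappa$ is a tag and $v\in\mathbb Z_{13}$. Every hub will be a label whose domain is a block, and **equal labels are the same hub**. Each hub $h$ has a *height* $g_h:T\to\mathbb Z_{\ge0}$, and at least six of its cells are declared *fresh*. We write $e_\tau$ for the unit vector at $\tau\in T$. There are two initial kinds of hubs, and all their cells are fresh.

- The *terminal* $\tau=(a,v,J)\in T$ is the label with constant entry $(a,v)$ on $J$. Its height is $\rho e_\tau$, and its index is $a$.
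- For each tag $(g,J)$ there is a *relay*, with constant entry $((g,J),0)$ on $J$. Its height is $g$.

Suppose a hub $h$ has entry $(\kappa,v)$ in cell $q(a)$ and is not a terminal of index $a$. Its *partner of index $a$* is the terminal $(a,\theta_{a,\kappa}(v),J)$, where $J$ is the standard block containing $q(\kappa)$. By Lemma 3.1(1), partnership between terminals is symmetric. Put
$$\hat g_h(\tau)=\begin{cases}\max\{g_h(\tau),2\}&\text{if $\tau$ is a partner of $h$},\\ g_h(\tau)&\text{otherwise.}\end{cases}$$

A *gadget* is a copy of $P$ in which vertex $v$ carries a label of the form
$$\xi_v(q)=(\kappa_q,\sigma_q+v),$$
defined on all cells. Each vertex $v$ also has a partition of the cells into eight blocks. It is *attached* to the eight hubs obtained by restricting $\xi_v$ to these blocks.

**Terminal gadgets.** For each index $a$ there is a gadget with $\kappa_q=a$ and $\sigma_q=0$ for all $q$. It uses the standard partition at every vertex. Its hubs are the terminals of index $a$.

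**Link gadgets.** Let $h,h'$ be hubs with disjoint domains $J,J'$, let $j\in\{2,3\}$, and let $g$ be a profile such that
$$\|\hat g_h-\hat g_{h'}\|_\infty\le j,\qquad \|\hat g_h-g\|_\infty\le2,\qquad \|\hat g_{h'}-g\|_\infty\le2. \tag{2}$$
There is one gadget for each such quadruple $(h,h',j,g)$. On $J\cup J'$, define $\kappa_q$ and $\sigma_q$ by
$$\xi_0|_J=h,\qquad \xi_{j-2}|_{J'}=h' .$$
On the other 48 cells put $\sigma_q=0$ and $\kappa_q=(g,j,J,J',\sigma)$.

The partition at vertex $0$ contains $J$, and the partition at vertex $j-2$ contains $J'$. Every other block of the thirteen partitions has at most two cells in $J\cup J'$. This is possible because $|J\cup J'|=16$. We fix these partitions as a function of $(j,J,J')$.

We call $h$ and $h'$ the *ends* of the gadget, which joins them by a path of length $j$. The other attached hubs are *helpers*. A helper has height $g$, and its fresh cells are those outside $J\cup J'$. Both are determined by its label, in which the tag $(g,j,J,J',\sigma)$ occurs at least six times. No helper of a gadget equals one of its ends, since their domains differ.

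The set of hubs is the smallest set that contains all terminals and relays, and contains the helpers of every link gadget whose ends it contains. It is finite because there are finitely many labels. Let $\bar G$ be the graph formed by these hubs, all their gadgets, and the attachment edges.

**Lemma 3.2.**

1. *Distinct gadgets have distinct tag vectors $(\kappa_q)_q$.*
2. *If two hubs have the same entry in a cell that is fresh for both, then they have the same domain.*

**Proof.** The tag that occurs at least 48 times in a tag vector either names a terminal gadget or supplies $g,j,J,J',\sigma$. In the latter case the tag vector and $\sigma$ determine the ends.

For the second claim, let the common entry be $(\kappa,v)$. The kind of $\kappa$ determines the kind of both hubs. For terminals, the domain is the standard block containing the cell. For relays, it is recorded in $\kappa$. For helpers, $\kappa$ and $v$ determine a partition, and the domain is its block containing the cell. $\square$

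Fix a finite covering graph $\tilde P$ of $P$ with girth greater than $2D$, and let $N_0\ge2$ be its number of sheets. Such a cover exists by the residual finiteness of free groups. Let $N$ be a multiple of $N_0$.

We obtain the network $G$ from $\bar G$ by replacing each link gadget with $\tilde P$, and each terminal gadget with $N/N_0$ disjoint copies of $\tilde P$. Hubs are not copied. Each lift $x$ of a gadget vertex $\bar x$ inherits its label and is joined to its eight hubs. We still say that $x$ belongs to the gadget of $\bar x$. Player $x$ buys her eight hub edges and her three outgoing edges in the cover.

A walk in $\bar G$ that visits a hub lifts to a walk in $G$ between any prescribed lifts of its endpoints. We use this without further mention.

### 3.2 Overlaps

For each vertex $w$ of $G$ we define a function $\varphi_w$ on $A\times\mathbb Z_{13}$. Section 3.3 shows that it describes $F_w$ on almost all terminal gadgets.

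If the label of $w$ is undefined at $q(a)$, put $\varphi_w(a,\cdot)=0$. Otherwise let $(\kappa,v)$ be its entry there and let $z^*=\theta_{a,\kappa}(v)$.

- For a gadget vertex $w$, the value $\varphi_w(a,z)$ is 1 at $z=z^*$ and 0 elsewhere.
- For a hub $w$, it is 2 at $z=z^*$, 1 on $\Gamma(z^*)$, and 0 elsewhere.

Let $B_w$ be the support of $\varphi_w$. Its part at index $a$ is
$$\theta_{a,\kappa}(\{v\})\ \text{ for a gadget vertex},\qquad \theta_{a,\kappa}\big(\mathbb Z_{13}\setminus\Gamma(v)\big)\ \text{ for a hub}. \tag{3}$$
Two vertices $w,w'$ *clash* if $B_w\cap B_{w'}\neq\emptyset$.

**Lemma 3.3.**

1. *The values of each $\varphi_w$ sum to $64m$.*
2. *The sets $B_w$ of the fourteen neighbors of a gadget vertex partition $A\times\mathbb Z_{13}$.*
3. *Vertices with different tags in a common cell clash. Whenever $w$ and $w'$ clash, $|B_w\cap B_{w'}|\ge m/14$.*

**Proof.** A gadget vertex contributes 1 at each of $64m$ indices. A hub contributes $2+6$ at each of $8m$ indices.

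Let a gadget vertex have entry $(\kappa,v)$ in cell $q(a)$. Exactly one of its hubs is defined there, and it covers $\theta_{a,\kappa}(\mathbb Z_{13}\setminus\Gamma(v))$. The six gadget neighbors cover the six points of $\theta_{a,\kappa}(\Gamma(v))$.

If $w$ and $w'$ have different tags in a common cell, Lemma 3.1(2) gives at least $m/14$ common points. If they have the same tag in a cell, then by (3) their supports meet at all $m$ indices of that cell or at none. $\square$

**Lemma 3.4.** *Let $x$ be a gadget vertex with set of in-neighbors $I$. Let $S$ be a set of vertices disjoint from $I$ such that no two members of $S\cup I$ clash. Then $|S|\le11$. If equality holds, $S$ consists of the eight hubs of $x$ and one lift of each out-neighbor of $\bar x$ in its gadget.*

**Proof.** Let $x$ lie over vertex $v$ of its gadget, so that its entries are $(\kappa_q,\sigma_q+v)$. By Lemma 3.3(3), every member of $S$ has tag $\kappa_q$ in each cell $q$ of its domain.

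By Lemma 3.2(1), the gadget vertices in $S$ belong to the gadget of $x$. They lie over distinct vertices of $P$, none of which is an in-neighbor of $v$. If $S$ contains no hub, then $|S|\le10$.

Now let $w\in S$ be a hub, with entry $(\kappa_q,\sigma_q+z)$ in some cell $q$. By (3), every gadget vertex in $S\cup I$ lies over a neighbor of $z$. Applied to $I$, this gives $z=v$ by (1). Hence $S$ has at most three gadget vertices, lying over out-neighbors of $v$. Moreover, every hub in $S$ is a restriction of the label of $x$. Such hubs clash unless their domains are disjoint, so there are at most eight of them.

Suppose there are eight, of which $i$ are not hubs of $x$. Call these foreign. They cover the same cells as the $i$ hubs of $x$ that are missing from $S$. A cell cannot be fresh both for a foreign hub and for a hub of $x$, since by Lemma 3.2(2) the two would be equal. The foreign hubs have at least $6i$ fresh cells, while the missing hubs have at most $2i$ cells that are not fresh. Thus $i=0$. $\square$

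### 3.3 Distances

We will use the elementary inequality
$$|\max\{y,z\}-\max\{y',z'\}|\le\max\{|y-y'|,|z-z'|\}. \tag{4}$$

**Lemma 3.5.**

1. *Any two hubs are at distance at most $\rho$. They are at distance at most $\rho-2$ if neither is a terminal, or if one is a partner of the other.*
2. *A path from a hub $h$ to a terminal $\tau$ of index $a$ that uses no gadget vertex of terminal gadget $a$ has length at least $\rho-\hat g_h(\tau)$.*

**Proof.** Let $h\ne h'$ be hubs, and let $\ell\in\{\rho,\rho-2\}$ be the claimed bound. Note that $\ell\ge4$. Put $p_0=g_h$ and $p_\ell=g_{h'}$. In the partner case, say with $h'$ a partner of $h$, raise $p_0(h')$ to 2 if it is smaller. If in addition $h$ is a terminal, raise $p_\ell(h)$ to 2. Using the symmetry of partnership, in all cases
$$g_h\le p_0\le\hat g_h,\qquad g_{h'}\le p_\ell\le\hat g_{h'},\qquad \|p_0-p_\ell\|_\infty\le\ell .$$
For $2\le i\le\ell-2$ define, coordinatewise,
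$$p_i=\min\left\{\rho-2,\ \left\lfloor\frac{(\ell-i)p_0+ip_\ell}{\ell}\right\rfloor\right\}.$$
These are profiles. The bound on the sum is immediate except in the partner case. There $\|p_0\|_1\le2\rho+2$ and $\|p_\ell\|_1\le\rho+2$, so $\|p_i\|_1\le2\rho+2-i\rho/\ell\le2\rho$.

We also have $\|p_i-p_{i'}\|_\infty\le|i-i'|$ whenever both vectors are defined. Rounding down preserves this bound. So does truncation at $\rho-2$, because $p_0,p_\ell\le\rho$ and all inner indices differ from $0$ and $\ell$ by at least two.

Write $\ell$ as a sum of twos and threes. Place $h$ at $0$, place $h'$ at $\ell$, and place a relay of height $p_i$ at each inner partial sum $i$. Choose the domains of the relays so that consecutive hubs have disjoint domains. For the hub $u$ at position $i$, the vector $\hat g_u$ is the maximum of $p_i$ and a vector with entries in $\{0,2\}$. By (4), consecutive hubs at positions $i<i'$ satisfy (2) with $j=i'-i$ and $g=p_{\min\{i+2,\ell-2\}}$. Their link gadgets form a walk of length $\ell$.

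For the second claim, consider consecutive hubs $u,u'$ on the path. They are attached to a common gadget, and the segment between them has at least two edges. If this is a terminal gadget, its index is not $a$, so $\hat g_u(\tau),\hat g_{u'}(\tau)\in\{0,2\}$. In a link gadget, (2) and (4) give $|\hat g_u(\tau)-\hat g_{u'}(\tau)|\le2$, unless $u,u'$ are the two ends and $j=3$. In that case the difference is at most three and the segment has at least three edges. Summing over the segments and using $\hat g_\tau(\tau)=\rho$ proves the claim. $\square$

**Lemma 3.6.** *The graph $G$ has diameter $D$. For each vertex $w$, all but at most $6\rho$ indices $a$ have the following property: $F_w(t)=\varphi_w(a,z)$ whenever $t$ lies over vertex $z$ of terminal gadget $a$.*

**Proof.** Every vertex is a hub or is adjacent to one. By Lemma 3.5(1), each hub is therefore within distance $\rho+1=D$ of every vertex. Any two vertices of link gadgets are adjacent to helpers, so they are within distance $\rho$.

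Let $t$ lie over vertex $z$ of terminal gadget $a$. If a hub $h$ is not a terminal of index $a$, then
$$\operatorname{dist}(h,t)\le D-\varphi_h(a,z). \tag{5}$$
Indeed, if $\varphi_h(a,z)>0$, then $h$ reaches its partner of index $a$ in at most $D-3$ steps and reaches $t$ in $3-\varphi_h(a,z)$ more.

Let $x$ be a gadget vertex. If a terminal of index $a$ is attached to its gadget, then $x$ and $t$ are both within distance three of that terminal. Otherwise take a neighbor $w$ of $x$ with $\varphi_w(a,z)\ge1$, which exists by Lemma 3.3(2). Either $w$ is a hub, or one of its hubs $h$ has $\varphi_h(a,z)=2$. In both cases (5) gives $\operatorname{dist}(x,t)\le D$. So the diameter is at most $D$.

Call $a$ *exceptional* for a hub if its height is positive on some terminal of index $a$. Call $a$ exceptional for a gadget vertex if it is exceptional for some hub attached to that gadget. A terminal gadget has one exceptional index. The hubs of a link gadget have at most three different heights, each with support of size at most $2\rho$. Thus every vertex has at most $6\rho$ exceptional indices.

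Suppose $a$ is not exceptional for the hub $h$. A path from $h$ to $t$ first enters terminal gadget $a$ from a terminal $\tau$ of index $a$. If $\tau$ is not a partner of $h$, the path has length at least $\rho+1=D$ by Lemma 3.5(2). If it is a partner, the path needs at least $D-3$ steps to reach $\tau$ and at least $3-\varphi_h(a,z)$ further steps. Hence (5) is an equality.

Suppose $a$ is not exceptional for the gadget vertex $x$. Every path from $x$ to $t$ contains a hub, and $a$ is not exceptional for the first such hub $h$. A length below $D$ is possible exactly when $h$ is reached in one step and $\varphi_h(a,z)=2$. The distance is then $D-1$. Thus $\operatorname{dist}(x,t)=D-\varphi_x(a,z)$. In particular, distance $D$ occurs. $\square$

Put $\Lambda=mN$. The graph $G$ has $k=832\Lambda+k_0$ vertices, where the number $k_0$ of hubs and link gadget vertices does not depend on $N$. Define $\Phi_w(t)=\varphi_w(a,z)$ if $t$ lies over vertex $z$ of terminal gadget $a$, and $\Phi_w(t)=0$ for all other $t$.

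Given $0<\varepsilon\le1/1000$, choose first $m$ and then $N$ so large that $(78\rho N+k_0)D\le\varepsilon\Lambda$. Lemmas 3.3 and 3.6 then give, for every $w$,
$$\sum_t\Phi_w(t)=64\Lambda,\qquad \sum_t|F_w(t)-\Phi_w(t)|\le\varepsilon\Lambda,\qquad k_0\le\varepsilon\Lambda. \tag{6}$$

### 3.4 Deviations

The estimates (6) cannot distinguish between lifts of the same vertex. We first treat these deviations exactly.

**Lemma 3.7.** *A gadget vertex $x$ cannot lower her distance sum in $G$ by keeping her hubs and replacing her three gadget out-neighbors with other lifts of the same three vertices.*

**Proof.** Let $G'$ be the new graph. Both $G$ and $G'$ project onto $\bar G$. Let $\delta(\bar t)$ be the length of a shortest walk in $\bar G$ from $\bar x$ to $\bar t$ that visits a hub. Then $\operatorname{dist}_G(x,t)\le\delta(\bar t)\le D+1$. Put
$$R=\sum_W\max\{0,\ \delta(\text{end of }W)-|W|\},$$
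where $W$ ranges over the non-backtracking walks from $\bar x$ in its copy of $P$, including the empty walk.

Only walks of length at most $D$ contribute to $R$. By the girth condition, their lifts from $x$ in $G$ have distinct endpoints. Therefore
$$\sum_t\big(\delta(\bar t)-\operatorname{dist}_G(x,t)\big)\ge R .$$

Now suppose $\operatorname{dist}_{G'}(x,t)<\delta(\bar t)$. A shortest path from $x$ to $t$ in $G'$ then avoids the hubs and projects to a walk $W$ in the gadget. This walk does not backtrack, since in a subwalk $y,y',y$ we could replace $y'$ with a hub of $y$. Moreover, $W$ determines $t$. Its first step has a unique lift at $x$, and the rest of the path uses only old edges of the cover. Hence
$$\sum_t\big(\delta(\bar t)-\operatorname{dist}_{G'}(x,t)\big)\le R .\qquad\square$$

**Lemma 3.8.** *Assume (6) with $0<\varepsilon\le1/1000$, and let $\alpha=(64-\eta)\Lambda$ with $30\varepsilon\le\eta\le1/25$. Then $G$ is a NE of the NCG. If also*
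$$1<\beta\le D+1-\frac{\eta+\varepsilon}{32},$$
*then $G$ together with any number of isolated players is a NE of the PCG.*

**Proof.** We first show that no deviation disconnects $G$. Hubs own no edges. If $x$ is a gadget vertex, then $G-x$ is connected: each path inside a gadget has at least two disjoint lifts, and every gadget vertex is adjacent to a hub. Player $x$ also keeps her three incoming edges.

An edge to an isolated player is never useful, because $\alpha+1\ge D+1\ge\beta$. It remains to consider purchases of edges to sets $S\subseteq V(G)$.

*Case 1: a hub deviates.* All her distances within $G$ are at most $D$. An edge to $w$ therefore saves at most
$$\sum_t\max\{0,F_w(t)-1\}\le(8+\varepsilon)\Lambda<\alpha .$$
Several edges save at most the sum of these amounts.

*Case 2: a gadget vertex $x$ deviates.* Let $I$ be her set of in-neighbors and $S_0$ her present strategy. We may assume $S\cap I=\emptyset$. Put
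$$\pi(S)=\sum_t\max_{w\in S\cup I}F_w(t)-\alpha|S| .$$
After its first edge, a shortest path from $x$ uses only edges of $G$. Her cost within $G$ under $S$ is thus at least $(D+1)k-2-\pi(S)$, with equality for $S_0$. The term $-2$ accounts for $t=x$. By Lemma 3.3(2) and (6),
$$\pi(S_0)/\Lambda\ge14(64-\varepsilon)-11(64-\eta)=192+11\eta-14\varepsilon. \tag{7}$$

Choose a maximal $S'\subseteq S$ such that no two members of $S'\cup I$ clash. Each $w\in S\setminus S'$ clashes with a member of $S'\cup I$. By Lemma 3.3(3), it adds at most $(64-1/14)\Lambda$ to $\sum_t\max_w\Phi_w(t)$. Consequently
$$\pi(S)/\Lambda\le192+3\varepsilon+|S'|(\eta+\varepsilon)-|S\setminus S'|\left(\tfrac1{14}-\eta-\varepsilon\right). \tag{8}$$
Lemma 3.4 gives $|S'|\le11$, which leaves three possibilities.

- If $|S'|\le10$, the bound in (8) is below that in (7), since $\eta>27\varepsilon$.
- If $|S'|=11$ and $S\ne S'$, the same holds, since $\eta+29\varepsilon<1/14$.
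- If $|S'|=11$ and $S=S'$, Lemmas 3.4 and 3.7 show that $x$ does not gain.

Cases 1 and 2 prove the statement about the NCG.

*Case 3: an isolated player buys edges to $S\ne\emptyset$.* Put $\lambda=(\eta+\varepsilon)/64$. The sum $\sum_t\max_{w\in S}\Phi_w(t)$ is at most $64\Lambda|S|$, and it is also at most $2k$. A convex combination of these bounds and (6) give
$$\sum_t\max_{w\in S}F_w(t)\le(1-\lambda)64\Lambda|S|+2\lambda k+\varepsilon\Lambda|S|=\alpha|S|+2\lambda k .$$
Her edges and her distances to $G$ thus cost at least $(D+1-2\lambda)k\ge\beta k$. $\square$

### 3.5 Non-empty Equilibria

**Theorem 3.1.** *Let $D\ge7$ be an integer and let $1<\beta<D+1$. There is $\alpha_0=\alpha_0(D,\beta)$ such that, for all real $\alpha\ge\alpha_0$ and all $n\ge14\alpha$, the PCG has a disconnected NE with exactly one non-singleton component. This component has diameter $D$ and $k$ vertices, where $13\alpha<k<14\alpha$. No player buys more than 11 edges.*

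**Proof.** Choose $0<\varepsilon\le1/1000$ with $41\varepsilon/32\le D+1-\beta$. Fix $m$ so that (6) holds for all large multiples $N$ of $N_0$. For these $N$, the intervals
$$\big[(64-40\varepsilon)mN,\ (64-30\varepsilon)mN\big]$$
cover all sufficiently large reals. Choose $N$ so that its interval contains $\alpha$. Since $832\Lambda\le k\le(832+\varepsilon)\Lambda$, we have $13\alpha<k<14\alpha\le n$. Add $n-k$ isolated players to $G$ and apply Lemmas 3.6 and 3.8. $\square$

**Corollary 3.1.**

1. *For every $D\ge7$, the supremum of the penalties at which some disconnected NE has a component of diameter $D$ is exactly $D+1$.*
2. *For every $\beta>1$ there is $\alpha_0$ such that a non-empty disconnected NE exists whenever $\alpha_0\le\alpha\le n/14$. None exists for $\alpha>2n$.*

**Proof.** The first part combines Theorems 2.1 and 3.1. For the second, apply Theorem 3.1 with any integer $D\ge\max\{7,\beta\}$. If $\alpha>2n$, a non-singleton component would be a tree by (K3), contrary to (K2). $\square$

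In particular, the Constant Penalty Conjecture fails even among equilibria with a linear edge price and at most eleven purchases per player.

## 4 Price of Anarchy

The *price of anarchy* is the largest ratio between the total cost of a NE and the minimum total cost of a state. The ratio $\alpha/k$ in our construction stays close to $1/13$ as $D$ grows, which has the following consequence for the game without penalties.

**Theorem 4.1.** *For every fixed $\gamma$ with $123/1600\le\gamma<1/13$, the price of anarchy of the NCG at $\alpha=\gamma n$ is unbounded as a function of $n$.*

**Proof.** Put $\eta_0=64-832\gamma$, so that $0<\eta_0\le1/25$. Let $\varepsilon=\min\{1/1000,\eta_0/31\}$. For any $D\ge7$, construct $G$ satisfying (6) and take $n=k$. Then $\alpha=\gamma k=(64-\eta)\Lambda$ with
$$\eta=\eta_0-\gamma k_0/\Lambda\in[30\varepsilon,\,1/25].$$
By Lemma 3.8, $G$ is a NE. By (6), every player has distance sum at least $Dk-65\Lambda\ge(D-1)k$. A star has total cost at most $\alpha k+2k^2\le3k^2$. The price of anarchy is therefore at least $(D-1)/3$, and $D$ was arbitrary. $\square$

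## 5 Conclusions

A non-singleton component of diameter $D$ can remain disconnected from other players only if $\beta\le D+1$. For every $D\ge7$, all smaller penalties occur, even with sparse components and edge prices linear in their size. For every fixed penalty, the price at which non-empty disconnected equilibria finally disappear is thus of order $n$.

Several questions remain. The penalty bound is attained for $D=1,2$, but our construction does not cover $3\le D\le6$. For $D\ge7$ we do not know whether $\beta=D+1$ itself can occur. The leading constant in the price threshold is also open. Finally, our equilibria are very large and allow ties between lifts of the same vertex. It would be interesting to know whether small or strict equilibria can have the same properties.
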